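\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}

\title{Continuous Feedback and Willems' Fundamental Lemma: Shortest Universal Experiments for Identifying Single-Input Systems from State Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
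An open-loop input that identifies every controllable linear system with $n$ states and $m$ inputs from noise-free input-state data needs $mn+m+n$ samples. Online designs, which branch on rank tests, need only $n+m$. We ask how much of this saving survives if the input must depend continuously on the measured states. For single-input systems none does: every continuous controller needs $2n+1$ samples. If discontinuities are allowed at $r$ prescribed instants, the shortest single-input experiment has exactly $n+1+\lfloor n/(2r+1)\rfloor$ samples. For $m$ inputs we prove the lower bound $n+m+\lfloor n/(2r+1)\rfloor$, and we give an affine controller that is shorter than every universal open-loop input if $m>n+1$. The exact length under continuous feedback is determined when $m=1$ or $n=1$, and remains open otherwise.
\end{abstract}

\section{Introduction}

By the fundamental lemma of Willems et al.\ \cite{willems}, a persistently exciting input of order $n+1$ makes the input-state data matrix of any controllable system with $n$ states have full row rank. This is the condition under which the data determine the system matrices \cite{informativity}. Shakouri, van Waarde, and Camlibel \cite{source} proved the converse: no other input is \emph{universal}, that is, successful for all controllable systems and all initial states. With $m$ inputs, the shortest universal open-loop experiment therefore has $mn+m+n$ samples. Open-loop universality has since been studied under other prior knowledge \cite{prior} and for robust stabilization from rest \cite{peregudin}. Input lengths for identification were already considered in \cite{sontag}.

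Much shorter experiments are possible when the input is chosen online. The designs of van Waarde \cite{online} and of Gramlich and Ebenbauer \cite{gramlich} need only $n+m$ samples, which is optimal; see \cite{shortest} for input-output data and \cite{active} for recent work on online design. The designs in \cite{online,gramlich} differ from an open-loop input in two ways. They use feedback, and they \emph{switch}: at every step they test whether the new state lies in the span of the earlier ones, and they branch on the answer. The results above do not say which of the two features is responsible for the saving. This letter addresses the following question:
\begin{center}
\emph{How short can a universal experiment be\\ if the feedback must be continuous?}
\end{center}

For single-input systems with measured state, we show that continuous feedback does not save a single sample. The controller may be nonlinear, time-varying, and unbounded, and it may use the entire past. Moreover, we give a necessary and sufficient condition on the instants at which a controller must be allowed to switch in order to attain a given length. This yields the exact trade-off between switches and samples, whose two endpoints are the single-input lengths of \cite{source} and \cite{online}. For multi-input systems, we show that continuity always costs at least $n$ samples more than the online optimum. In that case, however, even affine feedback can beat every open-loop input.

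The counterexample in \cite{source} is built from a known input, whereas under feedback the input depends on the counterexample. We resolve this circularity by making the counterexample depend continuously on the input and then taking a fixed point. Topological obstructions to continuous feedback are classical in stabilization \cite{brockett}, and the power of adaptively chosen continuous measurements of an unknown vector is studied in \cite{knu,ullrich}. Those problems differ from ours, and we do not use their results.

Section~\ref{sec:problem} formulates the problem, and Section~\ref{sec:main} states and proves the main results. Section~\ref{sec:discussion} treats affine controllers, input errors, and deeper Hankel matrices. Examples follow in Section~\ref{sec:examples}, and conclusions in Section~\ref{sec:conclusions}.

\subsubsection*{Notation}
We write $\mathbb{N}$ for the positive and $\mathbb{Z}_+$ for the non-negative integers. The integer interval $[a,b]$ is empty if $a>b$. For a signal $v$, the vector $v_{[a,b]}$ stacks $v(a),\ldots,v(b)$, and $\HH_k(v_{[0,T-1]})$ is the Hankel matrix with columns $v_{[t,t+k-1]}$, $t\in[0,T-k]$. If this matrix has full row rank, $v_{[0,T-1]}$ is \emph{persistently exciting of order $k$}.

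For a real polynomial $\eta(z)=\sum_i\eta_iz^i$, we put $(\eta(\sigma)v)(t)=\sum_i\eta_iv(t+i)$. We say that $\eta$ \emph{annihilates $v$ on} a set of instants if $\eta(\sigma)v$ vanishes there.

The unit vectors are $e_1,e_2,\ldots$, the pseudoinverse of $M$ is $M^\dagger$, and $(u,x)$ denotes a stacked column vector. The span of the empty set is $\{0\}$. A square matrix $F$ is \emph{cyclic} if $(F,b)$ is controllable for some vector $b$.

\section{Problem Statement}
\label{sec:problem}

Let $n,m\in\mathbb{N}$ and consider the system
\begin{equation}\label{eq:sys}
x(t+1)=Ax(t)+Bu(t),
\end{equation}
with input $u(t)\in\R^m$ and exactly measured state $x(t)\in\R^n$. The data $u_{[0,T-1]}$, $x_{[0,T]}$ determine $(A,B)$ uniquely if and only if \cite{informativity}
\begin{equation}\label{eq:rank}
\rank\begin{bmatrix}\HH_1(u_{[0,T-1]})\\ \HH_1(x_{[0,T-1]})\end{bmatrix}=n+m.
\end{equation}
Clearly, \eqref{eq:rank} requires $T\geq n+m$. The following proposition recalls the two known extremes; see \cite{willems} and \cite[Lem.~5]{source} for (a), and \cite[Thm.~1]{online} for (b).

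\begin{proposition}\label{prop:known}
\leavevmode
\begin{enumerate}
\item[(a)] An input $u_{[0,T-1]}$ yields \eqref{eq:rank} for all controllable $(A,B)$ and all $x(0)$ if and only if it is persistently exciting of order $n+1$. The shortest such input has length $mn+m+n$.
\item[(b)] There is a rule for choosing $u(t)$ from $x_{[0,t]}$ that yields \eqref{eq:rank} with $T=n+m$ for all controllable $(A,B)$ and all $x(0)$.
\end{enumerate}
\end{proposition}

The simplest instance of (b) already involves a discontinuity.

\begin{example}\label{ex:scalar}
Let $n=m=1$ and $T=2$. Take $u(0)=1$. Take $u(1)=0$ if $x(1)\neq0$, and $u(1)=1$ otherwise. The determinant of the matrix in \eqref{eq:rank} is $x(1)$ in the first case and $-x(0)$ in the second. In the second case $Ax(0)=-B\neq0$. Hence \eqref{eq:rank} holds, with one sample fewer than in open loop.
\end{example}

To decide whether such discontinuities are necessary, we extend universality from inputs to controllers.

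\begin{definition}\label{def:universal}
A \emph{controller of length $T$} is a family $f$ of maps $f_t:\R^{n(t+1)}\to\R^m$, $t\in[0,T-1]$. It is \emph{universal} if, for every controllable $(A,B)$ and every $x(0)\in\R^n$, the trajectory of \eqref{eq:sys} with $u(t)=f_t(x_{[0,t]})$ satisfies \eqref{eq:rank}.
\end{definition}

Past inputs are functions of past states, so $f_t$ may use them as well. Open-loop inputs are the controllers whose maps are constant.

\begin{definition}\label{def:switch}
Let $\cS\subseteq[0,T-1]$. For $t\in[0,T-1]$, let $s(t)$ be the largest element of $\cS\cup\{-1\}$ that is smaller than $t$. A controller \emph{switches only at $\cS$} if, for every $t\notin\cS$ and every fixed $x_{[0,s(t)]}$, the map $f_t$ is continuous in $x_{[s(t)+1,t]}$. It is \emph{continuous} if this holds with $\cS=\varnothing$.
\end{definition}

Thus, at an instant in $\cS$, the experimenter may perform any computation on the data, choose the current input freely, and install a new continuous feedback law. The set $\cS$ is fixed before the experiment.

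For $r\in\mathbb{Z}_+$, let $T_r(n,m)$ be the least length of a universal controller that switches only at a set of at most $r$ instants. Proposition~\ref{prop:known} gives
\begin{equation*}
n+m\leq T_r(n,m)\leq mn+m+n.
\end{equation*}
Our aim is to locate $T_r(n,m)$ in this range.

\section{Main Results}
\label{sec:main}

The first theorem says exactly when a single-input experiment has to switch if it may use $\ell$ samples more than the online optimum.

\begin{theorem}\label{th:main}
Let $m=1$, $\ell\in\mathbb{Z}_+$, $T=n+1+\ell$, and $\cS\subseteq[0,T-1]$. There is a universal controller of length $T$ that switches only at $\cS$ \emph{if and only if}
\begin{equation}\label{eq:hit}
\cS\cap[s,s+2\ell+1]\neq\varnothing\quad\text{for all } s\in[0,n-\ell-1].
\end{equation}
In that case, the controller can be chosen to be affine in the current state between switches.
\end{theorem}

\begin{corollary}\label{cor:formula}
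For all $n\in\mathbb{N}$ and $r\in\mathbb{Z}_+$,
\begin{equation*}
T_r(n,1)=n+1+\left\lfloor\frac{n}{2r+1}\right\rfloor.
\end{equation*}
In particular, the shortest continuous universal controller for $m=1$ has the open-loop length $2n+1$.
\end{corollary}

The lower bound carries over to any number of inputs.

\begin{theorem}\label{th:multi}
For all $n,m\in\mathbb{N}$ and $r\in\mathbb{Z}_+$,
\begin{equation*}
T_r(n,m)\geq n+m+\left\lfloor\frac{n}{2r+1}\right\rfloor.
\end{equation*}
In particular, a continuous universal controller has length at least $2n+m$, and one of length $n+m$ needs at least $n/2$ switching instants.
\end{theorem}

We prepare the proof of Theorem~\ref{th:main} with three lemmas. The first is the core of the argument.

Let $k\in\mathbb{N}$ and $v=v_{[0,2k-1]}\in\R^{2k}$. The matrix $\HH_{k+1}(v)$ has more rows than columns, so some nonzero polynomial of degree at most $k$ annihilates $v$ on $[0,k-1]$. Let $\chi_v$ be the monic polynomial of least degree with this property, and let $d(v)\in[0,k]$ be its degree. Define
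\begin{equation*}
\cW(v)\coloneqq\{w\in\R^{2k}\mid \chi_v(\sigma)w=0\text{ on }[0,2k-1-d(v)]\}.
\end{equation*}
This space has dimension $d(v)$, and each of its elements is determined by its first $d(v)$ entries. Neither $\chi_v$ nor $d(v)$ is continuous in $v$. Nevertheless, $\cW(v)$ has a spanning family of only $k$ vectors that is continuous in $v$.

\begin{lemma}\label{lem:frame}
There is a bounded continuous map $Z:\R^{2k}\to\R^{k\times2k}$ such that the row space of $Z(v)$ equals $\cW(v)$ for every $v$.
\end{lemma}

\begin{proof}
We proceed in three steps.

\emph{Step 1: if $\eta$ has degree at most $k$ and annihilates $v$ on $[0,k-1]$, then $\chi_v$ divides $\eta$.}
Put $d=d(v)$. Let $\tilde v:\mathbb{Z}_+\to\R$ be the solution of $\chi_v(\sigma)\tilde v=0$ that agrees with $v$ on $[0,d-1]$. Then $\tilde v$ agrees with $v$ on $[0,d+k-1]$. Since $\deg\eta\leq k$ and $d\leq k$, it follows that $\eta(\sigma)\tilde v$ vanishes on $[0,d-1]$. This signal is also annihilated by $\chi_v$, so it is zero.

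Hence the remainder of $\eta$ modulo $\chi_v$ annihilates $\tilde v$, and therefore annihilates $v$ on $[0,k-1]$. Its degree is less than $d$, so it is zero by minimality.

\emph{Step 2: $\cW$ is lower semicontinuous}, that is, $\dist(w,\cW(v_j))\to0$ whenever $v_j\to v$ and $w\in\cW(v)$.
Suppose that the distance stays above a positive constant along a subsequence. Passing to a further subsequence, we may assume that $d(v_j)=c$ is constant and that the normalized coefficient vectors $\eta^j\in\R^{c+1}$ of $\chi_{v_j}$ converge to a unit vector $\eta$. The polynomial $\eta$ annihilates $v$ on $[0,k-1]$, so $\chi_v$ divides $\eta$ by Step~1.

For nonzero $\zeta\in\R^{c+1}$, let $M(\zeta)\in\R^{(2k-c)\times2k}$ be the matrix whose rows are the coefficient vectors of $z^t\zeta(z)$, $t\in[0,2k-1-c]$. It has full row rank, so $M(\zeta)^\dagger$ is continuous in $\zeta$. We have $\cW(v_j)=\ker M(\eta^j)$. We also have $M(\eta)w=0$, because $\chi_v$ divides $\eta$. Therefore
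\begin{equation*}
\dist(w,\cW(v_j))=\|M(\eta^j)^\dagger M(\eta^j)w\|\to0,
\end{equation*}
which is a contradiction.

\emph{Step 3: construction of $Z$.}
By Michael's selection theorem \cite[Thm.~3.2$''$]{michael}, a lower semicontinuous map from a metric space to the nonempty closed convex subsets of a Euclidean space has a continuous selection. Replacing the value at one point by a single element of that value preserves lower semicontinuity. Hence the selection can be prescribed at one point.

For each $\bar v$ we can thus choose $d(\bar v)$ continuous selections of $\cW$ whose values at $\bar v$ form a basis of $\cW(\bar v)$. They are linearly independent on a neighborhood of $\bar v$, so they span $\cW(v)$ for all $v$ in this neighborhood with $d(v)=d(\bar v)$. Each of the $k+1$ level sets of $d$ is covered by countably many of the neighborhoods of its own points. We obtain continuous selections $w_1,w_2,\ldots$ whose values span $\cW(v)$ for every $v$.

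After dividing $w_i(v)$ by $1+\|w_i(v)\|$, we may assume that $\|w_i(v)\|\leq1$. Then
\begin{equation*}
P(v)\coloneqq\sum_{i=1}^\infty2^{-i}w_i(v)w_i(v)^\top
\end{equation*}
is bounded, continuous, and symmetric, with $\im P(v)=\cW(v)$. Let $Z(v)$ consist of the first $k$ rows of $P(v)$. These rows lie in $\cW(v)$. Since $d(v)\leq k$, the projection onto the first $k$ entries is injective on $\cW(v)$. Hence $\rank Z(v)=d(v)$, and the rows span $\cW(v)$.
\end{proof}

The second lemma shows that $2k$ consecutive steps of continuous feedback, if they start early enough, can be forced to waste $k$ samples.

\begin{lemma}\label{lem:window}
Let $m=1$, $k\in[1,n]$, and $s\in[0,n-k]$. Let $f$ be a controller of length $n+k$. Suppose that, for every fixed $x_{[0,s-1]}$, the maps $f_t$ with $t\in[s,s+2k-1]$ are continuous in $x_{[s,t]}$. Then $f$ is not universal.
\end{lemma}

\begin{proof}
For $v\in\R^{2k}$, define a sequence $x^v(0),\ldots,x^v(s+2k-1)$ in $\R^n$ by
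\begin{equation*}
\HH_1(x^v_{[0,s+2k-1]})=\begin{bmatrix}I_s&0\\0&Z(v)\\0&0\end{bmatrix},
\end{equation*}
where $Z$ is as in Lemma~\ref{lem:frame} and the last block has $n-s-k$ rows. Let $\Phi(v)\in\R^{2k}$ have the entries $f_t(x^v_{[0,t]})$, $t\in[s,s+2k-1]$. The map $\Phi$ is continuous. It is bounded, since $Z$ takes its values in a compact set. By Brouwer's theorem, it has a fixed point $v$.

Write $x=x^v$, $d=d(v)$, and $\chi_v(z)=z^d+\sum_{i<d}\chi_iz^i$. Put $u(t)=f_t(x_{[0,t]})$ for $t\in[0,s+2k-1]$, so that $u_{[s,s+2k-1]}=v$. With $t^*\coloneqq s+d+k-1$, the definitions of $\chi_v$ and $\cW(v)$ give
\begin{equation}\label{eq:rec}
\begin{bmatrix}u(t)\\x(t)\end{bmatrix}=-\sum_{i=0}^{d-1}\chi_i\begin{bmatrix}u(t-d+i)\\x(t-d+i)\end{bmatrix},\quad t\in[s+d,t^*].
\end{equation}

We now realize these data by a controllable system. The matrix $Z(v)$ has rank $d$, and all its columns are combinations of the first $d$. Hence $x(0),\ldots,x(s+d-1)$ are linearly independent. Let $\cX$ be their span. Choose $\kappa\in\R^n$ and a linear map $F:\cX\to\cX$ such that
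\begin{equation}\label{eq:Fkappa}
\kappa^\top x(t)=u(t)\quad\text{and}\quad Fx(t)=x(t+1)
\end{equation}
for $t\in[0,s+d-1]$. By \eqref{eq:rec} and induction, the first identity holds for all $t\leq t^*$ and the second for all $t<t^*$.

The vector $x(0)$ generates $\cX$ under $F$. Extend $F$ to $\R^n$ by a diagonal block on a complement of $\cX$, with distinct entries that are not eigenvalues of $F$ on $\cX$. The resulting matrix $F$ is cyclic. Choose $B\in\R^n$ such that $(F,B)$ is controllable, and let $A=F-B\kappa^\top$. Then $(A,B)$ is controllable, and \eqref{eq:Fkappa} shows that $x(t+1)=Ax(t)+Bu(t)$ for $t<t^*$.

Consequently, the closed loop of $(A,B)$ and $f$, started at $x(0)$, reproduces $(u(t),x(t))$ for $t\in[0,t^*]$. These $s+d+k$ columns lie in the space $\{(\kappa^\top\xi,\xi)\mid\xi\in\cX\}$ of dimension $s+d$. Only $n-s-d$ columns remain, so the rank in \eqref{eq:rank} is at most $n$.
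\end{proof}

The third lemma is needed for the converse direction. It is a single-input form of the invariant subspace argument in \cite{online,gramlich}. For a trajectory $(u,x)$, let $\cV_t$ be the span of $(u(j),x(j))$, $j\in[0,t]$, with $\cV_{-1}=\{0\}$. Let $\theta\in[0,n]$ be the first instant at which $x(\theta)\in\spn\{x(0),\ldots,x(\theta-1)\}$.

\begin{lemma}\label{lem:growth}
Let $m=1$ and let $(A,B)$ be controllable.
\begin{enumerate}
\item[(a)] If $t\geq\theta$ and $(1,0)\notin\cV_{t-1}$, then $x(t)\in\spn\{x(0),\ldots,x(\theta-1)\}$.
\item[(b)] If $(1,0)\in\cV_t$, then $\cV_{t+n-\theta}=\R^{n+1}$, regardless of the later inputs.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $(1,0)\notin\cV_{t-1}$, there is a $\kappa$ with $u(j)=\kappa^\top x(j)$ for $j<t$. Hence $x(j)=(A+B\kappa^\top)^jx(0)$ for $j\leq t$. By the definition of $\theta$, the span of $x(0),\ldots,x(\theta-1)$ is invariant under $A+B\kappa^\top$, and the claim follows.

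(b) For $j\geq t$ we have $\cV_j=\R\times\cX_j$, where $\cX_j=\spn\{x(0),\ldots,x(j)\}$. In particular, $x(0),\ldots,x(t)$ are dependent, so $t\geq\theta$ and $\dim\cV_t\geq\theta+1$. If $\cV_{j+1}=\cV_j$, then
\begin{equation*}
\im B+A\cX_j=\begin{bmatrix}B&A\end{bmatrix}\cV_j\subseteq\cX_{j+1}=\cX_j,
\end{equation*}
and controllability gives $\cX_j=\R^n$. Thus the dimension increases at every step until it equals $n+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
If \eqref{eq:hit} fails for some $s$, then every controller of length $T$ that switches only at $\cS$ satisfies the hypothesis of Lemma~\ref{lem:window} with $k=\ell+1$. This proves the ``only if'' part.

For the ``if'' part, put $\kappa_{-1}=0$ and $\kappa_s^\top=\HH_1(u_{[0,s]})\HH_1(x_{[0,s]})^\dagger$ for $s\in\cS$. For $t\in\cS$, take
\begin{equation}\label{eq:test}
u(t)=\begin{cases}1&\text{if }(0,x(t))\in\cV_{t-1},\\0&\text{otherwise.}\end{cases}
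\end{equation}
For $t\notin\cS$, take
\begin{equation}\label{eq:between}
u(t)=\kappa_{s(t)}^\top x(t)+\begin{cases}1&\text{if }t=s(t)+\ell+1,\\0&\text{otherwise.}\end{cases}
\end{equation}
This controller switches only at $\cS$ and is affine between switches.

Consider its closed loop with a controllable system. By Lemma~\ref{lem:growth}(b), it suffices to show that $(1,0)\in\cV_{\theta+\ell}$, because then $\cV_{T-1}=\cV_{n+\ell}=\R^{n+1}$. Suppose the contrary. By Lemma~\ref{lem:growth}(a), for each $t\in[\theta,\theta+\ell]$ there is a $c_t$ with $(c_t,x(t))\in\cV_{t-1}$. It is unique because $(1,0)\notin\cV_{t-1}$, and
\begin{equation}\label{eq:stall}
u(t)=c_t\quad\text{for all }t\in[\theta,\theta+\ell]
\end{equation}
because $(1,0)\notin\cV_t$.

Rule \eqref{eq:test} always gives $u(t)\neq c_t$, so $\cS$ does not meet $[\theta,\theta+\ell]$. With $s=s(\theta)$, it follows that $\cS$ does not meet $[s+1,\theta+\ell]$. If $\theta\geq s+\ell+2$, this interval contains $[s+1,s+2\ell+2]$, and $s+1\leq n-\ell-1$. That contradicts \eqref{eq:hit}. Hence $p\coloneqq s+\ell+1$ belongs to $[\theta,\theta+\ell]$.

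Since $s<\theta$, the states $x(0),\ldots,x(s)$ are linearly independent, so $u(t)=\kappa_s^\top x(t)$ for $t\leq s$. By \eqref{eq:between}, this identity holds for all $t<p$. Therefore $c_p=\kappa_s^\top x(p)$, whereas $u(p)=\kappa_s^\top x(p)+1$. This contradicts \eqref{eq:stall}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:formula}]
Lengths below $n+1$ are impossible. For $\ell\in[0,n]$, the intervals in \eqref{eq:hit} whose starting point is a multiple of $2\ell+2$ are disjoint, and there are $\lceil(n-\ell)/(2\ell+2)\rceil$ of them. Their right endpoints form a set that satisfies \eqref{eq:hit}. Thus $r$ instants suffice if and only if $n-\ell\leq r(2\ell+2)$. This is equivalent to $n<(2r+1)(\ell+1)$, that is, to $\ell\geq\lfloor n/(2r+1)\rfloor$.
\end{proof}

To prove Theorem~\ref{th:multi}, we convert a multi-input controller into a single-input one that is shorter by at least $m-1$ samples.

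\begin{proof}[Proof of Theorem~\ref{th:multi}]
By Corollary~\ref{cor:formula}, we may assume that $m\geq2$. Let $f$ be a universal controller of length $T$ that switches only at $\cS$, where $|\cS|\leq r$. Let $u^0(t)=f_t(0)$ be its response to the zero state sequence.

The vectors $u^0(t)$ span $\R^m$. Indeed, if $g\neq0$ were orthogonal to all of them, then for a controllable single-input pair $(A,b)$ the controllable system $(A,bg^\top)$ would stay at rest in closed loop, and \eqref{eq:rank} would fail.

Let $\tau$ be the first instant at which $u^0(0),\ldots,u^0(\tau)$ span a space of dimension $m-1$. Then $m-2\leq\tau\leq T-2$. Choose $g\neq0$ and $h$ in $\R^m$ such that
\begin{gather*}
g^\top u^0(t)=0\ \ (t\leq\tau),\qquad h^\top u^0(t)=0\ \ (t<\tau),\\
h^\top u^0(\tau)=1.
\end{gather*}
These two vectors are linearly independent.

We define a single-input controller $\tilde f$ of length $\tilde T=T-\tau-1$, with measured states $z(j)\in\R^n$ and input $v(j)\in\R$. Put $x(t)=0$ and $u(t)=u^0(t)$ for $t\leq\tau$. Write $\alpha(i)=h^\top u(\tau+i)$, so that $\alpha(0)=1$. For $j=0,\ldots,\tilde T-1$, set recursively
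\begin{align}
x(\tau+1+j)&=\textstyle\sum_{i=0}^j\alpha(i)z(j-i),\label{eq:convx}\\
u(\tau+1+j)&=f_{\tau+1+j}(x_{[0,\tau+1+j]}),\nonumber
\end{align}
and define $v(j)=\tilde f_j(z_{[0,j]})$ by
\begin{equation}\label{eq:convu}
g^\top u(\tau+1+j)=\textstyle\sum_{i=0}^j\alpha(i)v(j-i).
\end{equation}
Fixing $z_{[0,j]}$ fixes $x_{[0,\tau+1+j]}$, $u_{[0,\tau+1+j]}$, and $v_{[0,j]}$. Apart from the evaluation of $f$, each step of the recursion is polynomial. By induction, $\tilde f$ therefore switches only at $\{t-\tau-1\mid t\in\cS,\ t>\tau\}$.

We claim that $\tilde f$ is universal. Let $(A,b)$ be controllable, and let $(v,z)$ be a trajectory of its closed loop with $\tilde f$. Put
\begin{equation*}
B=bg^\top+z(0)h^\top.
\end{equation*}
Since $g$ and $h$ are independent, $b\in\im B$, so $(A,B)$ is controllable. We have $Bu(t)=0$ for $t<\tau$, and $Bu(\tau)=z(0)=x(\tau+1)$. For $j\in[0,\tilde T-2]$, equations \eqref{eq:convx} and \eqref{eq:convu} give
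\begin{align*}
x(\tau+2+j)&=\sum_{i=0}^j\alpha(i)\big(Az(j-i)+bv(j-i)\big)\\
&\qquad+\alpha(j+1)z(0)\\
&=Ax(\tau+1+j)+Bu(\tau+1+j).
\end{align*}
Thus $(u,x)$ is the closed-loop trajectory of $(A,B)$ and $f$ from $x(0)=0$, and it satisfies \eqref{eq:rank}.

Now suppose that $\omega v(j)+w^\top z(j)=0$ for all $j\in[0,\tilde T-1]$. By \eqref{eq:convx} and \eqref{eq:convu}, we have $\omega g^\top u(t)+w^\top x(t)=0$ for $t\in[\tau+1,T-1]$. For $t\leq\tau$, both terms vanish. Hence \eqref{eq:rank} gives $\omega=0$ and $w=0$, which proves the claim.

Finally, $T=\tilde T+\tau+1\geq T_r(n,1)+m-1$, and Corollary~\ref{cor:formula} completes the proof.
\end{proof}

\section{Discussion and Further Results}
\label{sec:discussion}

This section examines the roles of the number of inputs, of exact actuation, and of the depth of the Hankel matrix.

\subsection{Affine feedback for multi-input systems}

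With several inputs, continuous feedback can outperform every universal open-loop input. The controller below records the first $m$ states and plays each state coordinate back as an input vector. Replaying measured signals is also the basis of the iterative gain estimation in \cite{wahlberg}, and pulses separated by zeros are used for excitation in \cite{alsalti}.

\begin{proposition}\label{prop:affine}
There is a universal controller of length $m+n^2+2n$ whose maps $f_t$ are affine. For $n=1$, there is one of length $m+2$.
\end{proposition}

\begin{proof}
Take $u(t)=e_{t+1}$ for $t\in[0,m-1]$, and let $X=\HH_1(x_{[0,m-1]})$. At the instants $t_j=m-1+j(n+1)$, $j\in[1,n]$, take $u(t_j)=X^\top e_j$. All other inputs are zero. Let $T=t_n+n+1=m+n^2+2n$.

Let $(v,w)$ be in the left kernel of the matrix in \eqref{eq:rank}. The first $m$ columns give $v=-X^\top w$. At the $n$ instants preceding $t_j$ the input is zero, so $w^\top A^ix(t_j-n)=0$ for $i\in[0,n-1]$. By the Cayley--Hamilton theorem, $w^\top x(t_j)=0$, and hence $v^\top X^\top e_j=0$. As this holds for all $j$, we get $Xv=0$ and
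\begin{equation*}
\|v\|^2=-w^\top Xv=0.
\end{equation*}
Thus every vector in the left kernel has $v=0$.

The last $n$ inputs are zero, so the Cayley--Hamilton theorem also gives $w^\top x(T)=0$. By \eqref{eq:sys}, the vector $(B^\top w,A^\top w)$ is then in the left kernel too, and therefore $B^\top w=0$. Iterating, we find that $w^\top A^iB=0$ for all $i\in\mathbb{Z}_+$. Controllability gives $w=0$.

For $n=1$, stop after $t_1=m+1$. As before, $v=0$. If $w\neq0$, then $x(0)=\cdots=x(m)=0$. This forces $B=0$, contradicting controllability.
\end{proof}

Combining Proposition~\ref{prop:affine} with Theorem~\ref{th:multi} and Proposition~\ref{prop:known}(a), we obtain
\begin{equation}\label{eq:gap}
n\leq T_0(n,m)-(n+m)\leq n\min\{m,n+1\}.
\end{equation}
The left inequality is an equality if $m=1$ or $n=1$. For $n=1$, the shortest universal experiments therefore have $2m+1$ samples in open loop, $m+2$ under continuous feedback, and $m+1$ under arbitrary feedback. In general, the cost of continuity is bounded independently of $m$, whereas the cost of working in open loop is $mn$.

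\subsection{Input errors}

One might try to prove the lower bound by making the state so small that a continuous controller hardly reacts. Let $f$ be continuous of length $T<mn+m+n$, and let $u^0(t)=f_t(0)$. By Proposition~\ref{prop:known}(a), some controllable $(A,B)$ has a trajectory $(u^0,x)$ that violates \eqref{eq:rank}. For $\varepsilon>0$, the trajectory $(u^0,\varepsilon x)$ of $(A,\varepsilon B)$ also violates \eqref{eq:rank}, and
\begin{equation*}
f_t(\varepsilon x_{[0,t]})-u^0(t)\to0\quad\text{as }\varepsilon\to0.
\end{equation*}
Hence every continuous controller shorter than $mn+m+n$, including a shorter one from Proposition~\ref{prop:affine}, fails for some system under arbitrarily small, suitably chosen input errors.

This argument does not produce an exact closed-loop trajectory, and Proposition~\ref{prop:affine} shows that in general there is no rank-deficient one. For $m=1$, the fixed point in Lemma~\ref{lem:window} supplies it.

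\subsection{Hankel matrices of larger depth}

The fundamental lemma also concerns the condition
\begin{equation}\label{eq:rankL}
\rank\begin{bmatrix}\HH_L(u_{[0,T-1]})\\ \HH_1(x_{[0,T-L]})\end{bmatrix}=n+mL
\end{equation}
for $L>1$. Let $m=1$. Counting columns gives $T\geq2L+n-1$, while open-loop inputs need $T\geq2L+2n-1$ \cite{source}.

Condition \eqref{eq:rankL} implies \eqref{eq:rank} for the first $T-L+1$ samples. By Corollary~\ref{cor:formula}, a continuous controller that guarantees \eqref{eq:rankL} thus needs $T\geq2n+L$, which exceeds the counting bound whenever $L\leq n$. For large $L$, on the other hand, continuity costs nothing.

\begin{proposition}\label{prop:deep}
Let $m=1$ and $L\geq2n+2$. There is a controller of length $T=2L+n-1$, with polynomial maps $f_t$, that yields \eqref{eq:rankL} for all controllable $(A,B)$ and all $x(0)$.
\end{proposition}

\begin{proof}
Take $u(n)=1$ and $u(t)=0$ for all other $t\leq L-2$. Then $u_{[0,2n]}$ is persistently exciting of order $n+1$. Let $D$ be the matrix in \eqref{eq:rank} for these $2n+1$ samples, and let $\delta=\det(DD^\top)>0$. Since
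\begin{equation*}
\begin{bmatrix}B&A\end{bmatrix}=\HH_1(x_{[1,2n+1]})D^\top(DD^\top)^{-1},
\end{equation*}
both $\delta$ and $\delta A$ are polynomial functions of $x_{[0,2n+1]}$.

Let $a(q)=\det(I-qA)$ and expand $1/a(q)=\sum_ic_i(A)q^i$. Each $c_i$ is a homogeneous polynomial of degree $i$. For $i\in[0,T-L]$, take
\begin{equation*}
u(L-1+i)=\delta^{T-i}c_i(\delta A)=\delta^Tc_i(A).
\end{equation*}
This is polynomial in $x_{[0,2n+1]}$, and it is causal because $L-1\geq2n+1$. For the analysis, extend $u$ to $\mathbb{Z}_+$ by the last expression. Its generating function is then $q^n+\delta^Tq^{L-1}/a(q)$.

In controller canonical form, $x(t)=\xi_{[t,t+n-1]}$ and $u=\chi(\sigma)\xi$ for a scalar signal $\xi$, where $\chi$ is the characteristic polynomial of $A$. Hence the matrix in \eqref{eq:rankL} has the same rank as the square matrix $\HH_{n+L}(\xi_{[0,T+n-1]})$. The generating function of $\xi$ is $N(q)/a(q)^2$, where
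\begin{equation*}
N(q)=\big(\pi(q)+q^{2n}\big)a(q)+\delta^Tq^{n+L-1}
\end{equation*}
and $\deg\pi<n$. Since $a(0)=1$, the polynomials $N$ and $a$ are coprime. Since $n+L-1>3n$, we have $\deg N=n+L-1$.

By Kronecker's theorem \cite[Ch.~XV, \S10]{gantmacher}, the infinite Hankel matrix of $\xi$ has rank $\max\{\deg N+1,\deg a^2\}=n+L$, and its leading square block of this size is nonsingular. This proves \eqref{eq:rankL}.
\end{proof}

\section{Numerical Examples}
\label{sec:examples}

The first example illustrates the counterexample of Lemma~\ref{lem:window}, and the second the trade-off of Corollary~\ref{cor:formula}.

\begin{example}
Let $n=2$, $m=1$, and $T=4$. Consider the continuous controller $u(0)=1$, $u(1)=0$, and
\begin{equation*}
u(t)=\big(\det\begin{bmatrix}x(t-2)&x(t-1)\end{bmatrix}\big)^2,\quad t\in[2,3].
\end{equation*}
For $v=(1,0,1,1)$ we have $\chi_v(z)=z^2-z-1$. The rows of
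\begin{equation*}
\HH_1(x_{[0,3]})=\begin{bmatrix}1&0&1&1\\0&1&1&2\end{bmatrix}
\end{equation*}
span $\cW(v)$, and the controller responds to these states with exactly $v$. Solving \eqref{eq:Fkappa} and taking $B=e_1$ gives $\kappa=e_1$ and
\begin{equation*}
F=\begin{bmatrix}0&1\\1&1\end{bmatrix},\qquad A=F-B\kappa^\top=\begin{bmatrix}-1&1\\1&1\end{bmatrix}.
\end{equation*}
The pair $(A,B)$ is controllable. From $x(0)=e_1$, its closed loop generates the states above. The input equals the first state coordinate throughout, so the rank in \eqref{eq:rank} is $2$.
\end{example}

\begin{example}
Let $n=12$ and $m=1$. Table~\ref{tab:tradeoff} lists the shortest lengths. One switch already recovers eight of the twelve samples that separate the open-loop and online designs. The corresponding controller has $\ell=4$ and $\cS=\{9\}$. It applies a unit pulse at $t=4$ and performs the test \eqref{eq:test} at $t=9$. It then applies the feedback $\kappa_9^\top x(t)$, with a unit pulse added at $t=14$.
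\end{example}

\begin{table}[h]
\centering
\caption{Shortest universal experiments for $n=12$ and $m=1$.}
\label{tab:tradeoff}
\begin{tabular}{c|ccccccc}
$r$&0&1&2&3&4&5&6\\ \hline
$T_r(12,1)$&25&17&15&14&14&14&13
\end{tabular}
\end{table}

\section{Conclusions}
\label{sec:conclusions}

For the identification of single-input systems from noise-free state data, the advantage of online design over persistency of excitation is due entirely to switching. We have characterized the switching instants needed for each experiment length, and shown that $r$ switches reduce the excess over the online optimum from $n$ to exactly $\lfloor n/(2r+1)\rfloor$ samples. The same excess is unavoidable for any number of inputs, although with several inputs affine feedback can already shorten the experiment.

We have not determined $T_0(n,m)$ when both $n\geq2$ and $m\geq2$, and the bounds in \eqref{eq:gap} are far apart when both are large. The exact single-input length for Hankel depths $2\leq L\leq2n+1$, and the corresponding problem for input-output data, also remain open.

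\begin{thebibliography}{99}

\bibitem{willems}
J.~C. Willems, P.~Rapisarda, I.~Markovsky, and B.~L.~M. De~Moor, ``A note on persistency of excitation,'' \emph{Systems \& Control Letters}, vol.~54, no.~4, pp.~325--329, 2005.

\bibitem{informativity}
H.~J. van Waarde, J.~Eising, H.~L. Trentelman, and M.~K. Camlibel, ``Data informativity: A new perspective on data-driven analysis and control,'' \emph{IEEE Transactions on Automatic Control}, vol.~65, no.~11, pp.~4753--4768, 2020.

\bibitem{source}
A.~Shakouri, H.~J. van Waarde, and M.~K. Camlibel, ``A new perspective on Willems' fundamental lemma: Universality of persistently exciting inputs,'' arXiv:2503.12489, 2025.

\bibitem{prior}
A.~Shakouri, H.~J. van Waarde, and M.~K. Camlibel, ``Experiment design for set-membership identification: From prior knowledge to universal inputs,'' arXiv:2607.00844, 2026.

\bibitem{peregudin}
A.~Peregudin and N.~T. Dinh, ``Minimal experiments for robust stabilization: Information, spectral geometry, and duration,'' arXiv:2610.02187, 2026.

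\bibitem{sontag}
E.~D. Sontag, ``On the length of inputs necessary in order to identify a deterministic linear system,'' \emph{IEEE Transactions on Automatic Control}, vol.~25, no.~1, pp.~120--121, 1980.

\bibitem{online}
H.~J. van Waarde, ``Beyond persistent excitation: Online experiment design for data-driven modeling and control,'' \emph{IEEE Control Systems Letters}, vol.~6, pp.~319--324, 2022.

\bibitem{gramlich}
D.~Gramlich and C.~Ebenbauer, ``Fast identification and stabilization of unknown linear systems,'' arXiv:2208.10392, 2022.

\bibitem{shortest}
M.~K. Camlibel, H.~J. van Waarde, and P.~Rapisarda, ``The shortest experiment for linear system identification,'' arXiv:2407.12509, 2024.

\bibitem{active}
Y.~Wang, P.~Rapisarda, J.~Lu, and Y.~Liu, ``Active informativity: Online input design for data-driven control,'' arXiv:2609.37683, 2026.

\bibitem{brockett}
R.~W. Brockett, ``Asymptotic stability and feedback stabilization,'' in \emph{Differential Geometric Control Theory}. Birkh\"auser, 1983, pp.~181--191.

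\bibitem{knu}
D.~Krieg, E.~Novak, and M.~Ullrich, ``How many continuous measurements are needed to learn a vector?'' arXiv:2412.06468, 2024.

\bibitem{ullrich}
M.~Ullrich, ``A Borsuk--Ulam theorem for adaptive continuous measurements,'' arXiv:2610.33781, 2026.

\bibitem{michael}
E.~Michael, ``Continuous selections.~I,'' \emph{Annals of Mathematics}, vol.~63, no.~2, pp.~361--382, 1956.

\bibitem{wahlberg}
B.~Wahlberg, M.~Barenthin Syberg, and H.~Hjalmarsson, ``Non-parametric methods for $\mathcal{L}_2$-gain estimation using iterative experiments,'' \emph{Automatica}, vol.~46, no.~8, pp.~1376--1381, 2010.

\bibitem{alsalti}
M.~Alsalti, V.~G. Lopez, and M.~A. M\"uller, ``On the design of persistently exciting inputs for data-driven control of linear and nonlinear systems,'' \emph{IEEE Control Systems Letters}, vol.~7, pp.~2629--2634, 2023.

\bibitem{gantmacher}
F.~R. Gantmacher, \emph{The Theory of Matrices}, vol.~2. Chelsea, 1959.

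\end{thebibliography}

\end{document}
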